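# On Stable Lotteries over Geoffrion Proper Solutions in Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geoffrion proper solutions with a preset trade-off bound behave well under limits, but for nonconvex problems there is no continuous way to choose one of them. We ask how stable a random choice can be. The problems have $m\ge2$ criteria and arbitrary compact outcome sets in the unit cube. Perturbations are measured by the Hausdorff distance $\delta$, and lotteries are compared in the Wasserstein distance $W_1$. We show that a continuous lottery over exact solutions with trade-off bound $M$ exists if and only if $M>m-1$. For bounds $M_{ij}$ that depend on the pair of criteria, the condition is that the matrix of their reciprocals has spectral radius less than one. Under this condition we construct a lottery with modulus of continuity $O(\delta\log(1/\delta)\log\log(1/\delta))$. Conversely, every lottery over weakly Pareto optimal points has modulus at least of order $\delta\log(1/\delta)/\log\log(1/\delta)$, already on finite bicriteria problems. The best possible modulus is therefore $\delta(\log(1/\delta))^{1+o(1)}$.

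**Keywords:** Geoffrion proper optimality; trade-offs; stability; randomized selection; Wasserstein distance

**AMS Subject Classification:** 90C29; 90C31; 49J53; 60G42

## 1. Introduction

We study problems of the form

$$\min f(x):=(f_1(x),\dots,f_m(x))\quad\text{subject to } x\in X,$$

where $m\ge2$ and the outcome set $Y:=f(X)$ is compact. Convexity is not assumed, and $X$ may be a finite population produced by an algorithm. We work in the criteria space and normalize the outcomes, so that $Y$ belongs to the family $\mathcal Y$ of nonempty compact subsets of $[0,1]^m$.

We write $I:=\{1,\dots,m\}$, $\mathbf 1:=(1,\dots,1)$, $e^i$ for the unit vectors and $\|\cdot\|$ for the maximum norm. Inequalities between vectors hold componentwise. A point $y\in Y$ is weakly Pareto optimal if no $z\in Y$ satisfies $z<y$. These points form the set $\mathcal S_w(Y)$.

Geoffrion [1] singled out the solutions whose trade-offs are bounded. Shukla, Dutta, Deb and Kesarwani [2] let the decision maker fix the bound in advance, and they also proposed bounds that depend on the two criteria being traded. We use the exact version of their notion.

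**Definition 1.1.** *Let $M=(M_{ij})_{i\ne j}$ be positive numbers. A point $y\in Y$ is $M$-proper if, whenever $z\in Y$ and $z_i<y_i$, there is a $j$ with $z_j>y_j$ and*

$$\frac{y_i-z_i}{z_j-y_j}\le M_{ij}.$$

The set of these points is denoted by $\mathcal G_M(Y)$. It is a closed subset of $\mathcal S_w(Y)$. If all $M_{ij}$ are equal, we identify $M$ with their common value. In that case $\mathcal G_M(Y)$ is the image of the set of Geoffrion $(M,0)$-proper solutions of [2].

It is proved in [2] that, for closed $X$ and continuous $f$, limits of approximate solutions with a fixed bound are exact solutions with the same bound. Optimality conditions were given in [3]. These results concern one fixed problem. A decision maker, however, must eventually choose a solution, and usually knows $Y$ only through noisy criteria values or a finite sample. One would like the choice to change little when $Y$ does. No deterministic rule achieves this (Example 2.3), so we allow randomization.

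Let $d_H$ be the Hausdorff distance. For probability measures on $[0,1]^m$, let

$$W_1(\mu,\mu'):=\sup\Big\{\int\varphi\,d\mu-\int\varphi\,d\mu' \;\Big|\; \varphi\text{ is 1-Lipschitz}\Big\}.$$

This is the least expected distance between two random points with laws $\mu$ and $\mu'$.

**Definition 1.2.** *A lottery is a Borel map $\mu$ that assigns to each $Y\in\mathcal Y$ a probability measure $\mu(Y)$ on $Y$. It is weakly Pareto if $\mu(Y)$ is always concentrated on $\mathcal S_w(Y)$, and $M$-proper if $\mu(Y)$ is always concentrated on $\mathcal G_M(Y)$. Its modulus is*

$$\omega_\mu(\delta):=\sup\{W_1(\mu(Y),\mu(Y'))\mid d_H(Y,Y')\le\delta\}.$$

We address two questions.

*Q1. For which $M$ is there a continuous $M$-proper lottery?*

*Q2. How small can its modulus be?*

Let $B$ be the matrix with $B_{ii}=0$ and $B_{ij}=1/M_{ij}$, and let $\varrho(M)$ be its spectral radius. For a common bound, $\varrho(M)=(m-1)/M$. The answer to Q1 is the condition $\varrho(M)<1$. Under this condition we construct an $M$-proper lottery such that, for all small $\delta$,

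$$c\,\delta\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\;\le\;\omega_\mu(\delta)\;\le\;C\,\delta\,\log(1/\delta)\,\log\log(1/\delta).$$

Here $C$ depends on $m$ and $M$, and $c>0$ is absolute. We also prove that the left inequality holds for *every* weakly Pareto lottery. This answers Q2 up to powers of $\log\log(1/\delta)$.

The closest earlier results are of three kinds. Under convexity, the Steiner point is a Lipschitz selection, although in general not an optimal one (see [4]). Also under convexity, parametric variational principles choose perturbed minimizers continuously [5]. Second, some natural boundary measures are Hölder continuous with exponent $1/2$ in the Hausdorff distance, namely those obtained by nearest point projection [6] and the support measures of convex bodies [7]. Minimizing a randomly weighted sum meets the same square root barrier (Example 2.3). Third, randomization has been used to obtain Lipschitz dependence on the weights of a graph [8] and on the scores of a list of candidates [9]. There the alternatives carry labels, whereas our estimates involve only the outcome set and are independent of its cardinality. We are not aware of earlier work on Q1 or Q2.

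Section 2 derives the spectral condition and constructs the lottery. Section 3 proves the two bounds on the modulus. Section 4 discusses the results and what remains open.

## 2. Characterization and existence results

For $i\in I$, define the open convex cone

$$K_i:=\{d\in\mathbb R^m\mid d_i>0,\ d_i+M_{ij}d_j>0\ \ \forall j\ne i\}.$$

Negating Definition 1.1 shows that $y\in Y$ fails to be $M$-proper exactly when $y-z\in K_i$ for some $z\in Y$ and $i\in I$. For a common bound this is the characterization in [2, Proposition 2.2].

The first proposition follows the familiar idea of expressing trade-off information by a linear change of the criteria; see, for example, [10].

**Proposition 2.1.** *Let $\varrho(M)<1$. There is an invertible linear map $L$ with $L[0,1]^m\subseteq[0,1]^m$ and $\|Ld\|\le\|d\|$ such that*

$$L^{-1}\mathcal S_w(LY)\subseteq\mathcal G_M(Y)\qquad\forall Y\in\mathcal Y.$$

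*Proof.* The matrix $(\mathrm{Id}-B)^{-1}=\sum_{k\ge0}B^k$ is nonnegative. Each of its columns $w$ satisfies $w\ne0$ and $w\ge Bw$. Hence, for $d\in K_i$,

$$\langle w,d\rangle=(w-Bw)_i\,d_i+\sum_{j\ne i}\frac{w_j}{M_{ij}}(d_i+M_{ij}d_j)>0,$$

because the coefficients are nonnegative and not all zero. Let $L$ be the transpose of $(\mathrm{Id}-B)^{-1}$, divided by its largest row sum. Then $y-z\in K_i$ implies $Lz<Ly$, which gives the inclusion. □

**Proposition 2.2.** *If $\varrho(M)\ge1$, there is no continuous $M$-proper lottery.*

*Proof.* Let $Y\in\mathcal Y$ be the sum of a segment and a small Euclidean ball, and let $y\in\mathcal G_M(Y)$. A hyperplane separating $Y$ from $y-K_i$ supports $Y$ at $y$, and the supporting hyperplane at $y$ is unique. Its inner normal $w$ therefore satisfies $\langle w,d\rangle\ge0$ on the closure of every $K_i$. This closure contains all unit vectors and the vector $e^i-\sum_{j\ne i}e^j/M_{ij}$. Thus $w\ge0$ and $w\ge Bw$.

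The matrix $B$ is irreducible. With its left Perron vector $\xi>0$ we obtain

$$0\le\langle\xi,w-Bw\rangle=(1-\varrho(M))\langle\xi,w\rangle .$$

If $\varrho(M)>1$, this is impossible, so $\mathcal G_M(Y)=\emptyset$.

If $\varrho(M)=1$, then $w=Bw$. Hence every point of $\mathcal G_M(Y)$ minimizes $\langle w^*,\cdot\rangle$ on $Y$, where $w^*$ is the right Perron vector. When the segment is tilted through a position orthogonal to $w^*$, the minimizer jumps from one end of $Y$ to the other. □

It remains to find a stable weakly Pareto lottery. Two simple attempts fall short.

**Example 2.3.** Let $m=2$ and let $o$ be the centre of the unit square.

(a) Let $Y_t:=\{o\pm\frac14(\cos t,\sin t)\}$ for $\pi/4\le t\le5\pi/4$. A continuous deterministic rule follows one of the two points, and each of them is strictly dominated at one end of the path. So no deterministic weakly Pareto rule is continuous. Repeating the second coordinate gives the same conclusion for every $m$.

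(b) Minimize a weighted sum whose direction is random, with a fixed bounded density of the angle. Compare a disc with an inscribed regular $N$-gon. Their Hausdorff distance is $O(N^{-2})$. On the polygon the minimizer is almost surely a vertex. On the disc its expected distance from the vertices is at least $c/N$. Thus $\omega_\mu(\delta)\ge c'\sqrt\delta$.

Our lottery moves a reference point $p$ towards $Y$. Each step goes approximately halfway to a point that nearly maximizes the Nash product [11] with disagreement point $p$. The steps are drawn from nested soft maxima at decreasing temperatures. The nesting is modelled on the Parisi recursion for spin glasses (see [12]), and the soft maximum has the form of a shortfall risk measure [13].

Fix a sequence of positive numbers with

$$\kappa_k/2\le\kappa_{k+1}\le\kappa_k,\qquad\sum_{k\ge0}\kappa_k^2\le1. \tag{1}$$

Its first term $\kappa_0\le1/2$ is a sufficiently small constant depending only on $m$. Up to and including Theorem 3.2, all constants depend only on $m$. Those in factors of the form $1+O(\kappa_k)$ do not depend on the choice of $\kappa_0$.

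For $Y\in\mathcal Y$, $p\in\mathbb R^m$ and $a>0$, put

$$V(p):=\log\max_{y\in Y}\prod_{i\in I}(p_i-y_i)_+,\qquad \Lambda(a):=\frac12\sum_{i\in I}\log(4a_i).$$

The function $\exp V$ is continuous, and it is positive exactly on $\Omega:=Y+\operatorname{int}\mathbb R^m_+$. Functions on $\Omega$ are extended by $-\infty$. For $p\in\Omega$,

$$D(p,a):=V(p)-\Lambda(a)-\tfrac12V(p-a)\ge0. \tag{2}$$

Indeed, if $y<p-a$, then $p_i-y_i\ge2\sqrt{a_i(p_i-a_i-y_i)}$ for each $i$.

Let $\lambda_k$ be the measure $\kappa_k^{-m}\prod_i da_i/a_i$ on $\{a>0\}$. Let $\Phi$ be continuous on $\Omega$, with $\Phi-V$ bounded. For $p\in\Omega$, define $(T_k\Phi)(p)$ as the number $s$ for which

$$\int\Big(\Lambda(a)+\tfrac12\Phi(p-a)-s\Big)_+^3\,d\lambda_k(a)=\kappa_k^6. \tag{3}$$

Where the integrand is positive, we have $a<p$, and $\exp V(p-a)\prod_ia_i$ is bounded away from zero. So the integrand has compact support in $\{a>0,\ p-a\in\Omega\}$, locally uniformly in $(p,s)$. As $s$ increases, the integral decreases continuously from $\infty$ to $0$, strictly while it is positive. Thus $s$ exists and is unique.

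The substitution $z=p-a$ and the implicit function theorem show that $T_k\Phi$ is continuously differentiable. The operator $T_k$ is monotone, commutes with translations of the argument, and satisfies $T_k(\Phi+c)=T_k\Phi+c/2$. In particular, it contracts uniform distances by the factor $1/2$.

**Lemma 2.4.** *The uniform limits $\Phi_k:=\lim_{N\to\infty}T_kT_{k+1}\cdots T_NV$ exist on $\Omega$. They are continuously differentiable and satisfy*

$$\Phi_k=T_k\Phi_{k+1},\qquad V-2(m+1)\kappa_k^2\le\Phi_k\le V.$$

*Proof.* By (2), $T_kV\le V$. Let $y$ attain the maximum in $V(p)$, and consider the box of vectors $a$ with $a_i=\frac12(p_i-y_i)(1+t_i)$ and $|t_i|\le\kappa_k$. Its $\lambda_k$-measure is at least $1$, and on it

$$\Lambda(a)+\tfrac12V(p-a)\ge V(p)+\tfrac12\sum_i\log(1-t_i^2)\ge V(p)-m\kappa_k^2 .$$

By (3), $T_kV\ge V-(m+1)\kappa_k^2$. Convergence, the recursion and the bounds follow from monotonicity and the contraction property, by summing a geometric series. Differentiability follows from the recursion. □

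Define

$$b_k(p,a):=\Big(\Lambda(a)+\tfrac12\Phi_{k+1}(p-a)-\Phi_k(p)\Big)_+,\qquad Z_k(p):=\int b_k^2\,d\lambda_k,\qquad q_k:=\frac{b_k^2}{Z_k}.$$

Lemma 2.4 and (3) give

$$b_k(p,a)\le\big(2(m+1)\kappa_k^2-D(p,a)\big)_+,\qquad Z_k(p)\ge\frac{\kappa_k^4}{2(m+1)}. \tag{4}$$

Start from $p_0:=2\cdot\mathbf 1$. Given $p_k$, draw $a_k$ with density $q_k(p_k,\cdot)$ relative to $\lambda_k$, and put $p_{k+1}:=p_k-a_k$. We call a path *admissible* if $b_k(p_k,a_k)>0$ at each of its steps. The random path is almost surely admissible.

**Proposition 2.5.** *Along every admissible path, $c\le a_{0,i}\le2$ for a constant $c>0$, and*

$$a_{k+1,i}=\tfrac12a_{k,i}\,(1+O(\kappa_k)),\qquad \tfrac13\le\frac{a_{k+1,i}}{a_{k,i}}\le\tfrac23 . \tag{5}$$

*The points $p_k$ converge to a point $p_\infty\in\mathcal S_w(Y)$, and $\|p_k-p_\infty\|\le3\|a_k\|$.*

*Proof.* We have $a_0<p_0$, $V(p_0)\ge0$ and $V(p_1)\le m\log2$. By (4), $\Lambda(a_0)$ is bounded below, which gives the first claim.

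Let $y$ attain the maximum in $V(p_{k+2})$, and put $g:=p_{k+2}-y>0$. Using the same $y$ in $V(p_k)$, we get

$$\sum_{i\in I}\log\frac{\frac12(2a_{k,i})+\frac14(4a_{k+1,i})+\frac14(4g_i)}{(2a_{k,i})^{1/2}(4a_{k+1,i})^{1/4}(4g_i)^{1/4}}
\le D(p_k,a_k)+\tfrac12D(p_{k+1},a_{k+1})\le3(m+1)\kappa_k^2 .$$

Each fraction is a weighted arithmetic mean divided by the corresponding geometric mean. So each is at least $1$, and therefore each equals $1+O(\kappa_k^2)$.

Fix $i$, and let $t_1,t_2,t_3$ be the logarithms of the ratios of $2a_{k,i}$, $4a_{k+1,i}$, $4g_i$ to their weighted geometric mean. The weighted mean of the nonnegative numbers $\exp(t_j)-1-t_j$ is $O(\kappa_k^2)$. Hence $t_j=O(\kappa_k)$. Since $\kappa_0$ is small, this proves (5) and $g\le2a_{k+1}$.

Convergence and the estimate for $\|p_k-p_\infty\|$ follow from (5). As $g\to0$ and $Y$ is closed, $p_\infty\in Y$. Moreover, $\exp V(p_{k+2})=\prod_ig_i\to0$. So $p_\infty\notin\Omega$, which means that $p_\infty$ is weakly Pareto optimal. □

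We denote the law of $p_\infty$ by $\mu^\kappa(Y)$.

## 3. Stability properties

By (5), the shape of the step $a_k$ can change by a factor $1+O(\kappa_k)$ at each stage. The numbers $\kappa_k$ need not be summable, so the shape could degenerate. The next lemma shows that the changes cancel on average.

**Lemma 3.1.** *For $i\in I$, let $G_{k,i}:=2^{-k}\partial_i\Phi_k(p_k)$. Then $(G_{k,i})_{k\ge0}$ is a positive martingale, and for all $k\ge1$,*

$$\mathbb E\,G_{k,i}^2\le C,\qquad \mathbb E\,\|a_{k-1}\|^2\le C\,4^{-k}. \tag{6}$$

*Proof.* Differentiate $\int b_k^3\,d\lambda_k=\kappa_k^6$ with respect to $p_i$. Doing this once with $a$ fixed, and once with $z=p-a$ fixed, gives

$$\partial_i\Phi_k(p)=\frac12\int\partial_i\Phi_{k+1}(p-a)\,q_k\,d\lambda_k=\int\frac{\frac12-\frac13b_k}{a_i}\,q_k\,d\lambda_k . \tag{7}$$

The first equality is the martingale property. The second shows positivity. Together with (1), (4) and (5), it also shows that

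$$G_{k,i}=\frac{1+O(\kappa_k)}{2^k\,a_{k-1,i}}\qquad(k\ge1). \tag{8}$$

Thus $G_{1,i}$ lies between two positive constants. For $k\ge1$, the ratio $G_{k+1,i}/G_{k,i}$ equals $1+O(\kappa_k)$ and has conditional mean $1$. By Taylor's formula, its square and its inverse square have conditional means at most $1+C\kappa_k^2$. By (1), both $\mathbb E\,G_{k,i}^2$ and $\mathbb E\,G_{k,i}^{-2}$ are bounded. Now (8) gives (6). □

**Theorem 3.2.** *Let $(\kappa_k)$ satisfy (1), with $\kappa_0$ fixed as above. For all $Y,Y'\in\mathcal Y$ and $n\ge1$,*

$$W_1(\mu^\kappa(Y),\mu^\kappa(Y'))\le C\,d_H(Y,Y')\Big(\sum_{k<n}\kappa_k^{-2}\Big)^{1/2}+C\,2^{-n}. \tag{9}$$

*In particular, $\mu^\kappa$ is a continuous weakly Pareto lottery.*

*Proof.* Put $\delta:=d_H(Y,Y')$. For $0\le t\le1$, let

$$Y_t:=\{(1-t)y+ty'\mid y\in Y,\ y'\in Y',\ \|y-y'\|\le\delta\}.$$

This path joins $Y$ to $Y'$ in $\mathcal Y$, and $d_H(Y_t,Y_{t'})\le\delta|t-t'|$. A superscript $t$ refers to $Y_t$, and a dot denotes the derivative in $t$.

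*Step 1: a second martingale.* With $\tau:=\delta|t-t'|$, we have $V^t(p-\tau\mathbf 1)\le V^{t'}(p)\le V^t(p+\tau\mathbf 1)$. The operators $T_k$ are monotone and commute with translations, so

$$\Phi_k^t(p-\tau\mathbf 1)\le\Phi_k^{t'}(p)\le\Phi_k^t(p+\tau\mathbf 1). \tag{10}$$

Suppose that $p$ stays bounded and $V^t(p)$ stays bounded below. By (4), the coordinates $a_i$ and the value $\exp V^t(p-a)$ then stay away from zero on $\{b_k^t(p,\cdot)>0\}$. Hence (7) and (10) show that $\Phi_k^t(p)$ is locally Lipschitz in $(t,p)$ where it is finite.

By Fubini's theorem, for almost every $t$ all the derivatives $\dot\Phi_k(p)$ exist for almost every $p\in\Omega^t$. Fix such a $t$, and any $p\in\Omega^t$. Subtract the equations $\int b_k^3\,d\lambda_k=\kappa_k^6$ at $t'$ and at $t$, and divide by $t'-t$. The mean value theorem and dominated convergence show that $\dot\Phi_k(p)$ exists and that

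$$\dot\Phi_k(p)=\frac12\int\dot\Phi_{k+1}(p-a)\,q_k\,d\lambda_k .$$

Thus $N_k:=2^{-k}\dot\Phi_k(p_k)$ is a martingale along the random path for $Y_t$. By (10), $|N_k|\le\delta\sum_iG_{k,i}$. Let $\sigma_k^2$ be the conditional mean of $(N_{k+1}-N_k)^2$ given $p_0,\dots,p_k$. Orthogonality of martingale increments and (6) yield

$$\sum_{k<n}\mathbb E\,\sigma_k^2\le\mathbb E\,N_n^2\le C\delta^2. \tag{11}$$

*Step 2: the effect of one transition.* Fix an admissible history $p_0,\dots,p_k$ with $k<n$, and put $a_{-1}:=\mathbf 1$. We claim that

$$\lambda_k\{b_k(p_k,\cdot)>0\}\le C,\qquad \operatorname{diam}\{p_n\mid\text{admissible continuations}\}\le C\kappa_k\|a_{k-1}\|. \tag{12}$$

For $k=0$, both bounds follow from Proposition 2.5, since $\kappa_0$ is a constant. For $k\ge1$, relation (5) confines each $\log a_{k,i}$ to an interval of length $O(\kappa_k)$, which gives the first bound. Iterating (5) gives

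$$\|a_{k-1+l}-2^{-l}a_{k-1}\|\le C\,l\,(2/3)^l\,\kappa_k\|a_{k-1}\|\qquad(l\ge1),$$

and summation over $l$ gives the second.

Where $b_k>0$, we have $\dot b_k=2^k(N_{k+1}-N_k)$. Where $b_k=0$, the derivative of $b_k^2$ vanishes. The Cauchy–Schwarz inequality, (4) and (12) therefore give

$$\int|\dot q_k|\,d\lambda_k\le\frac4{Z_k}\int_{\{b_k>0\}} b_k|\dot b_k|\,d\lambda_k
\le4\Big(\frac{\lambda_k\{b_k>0\}}{Z_k}\Big)^{1/2}2^k\sigma_k\le C\kappa_k^{-2}\,2^k\sigma_k. \tag{13}$$

*Step 3: summation.* Let $\varphi$ be 1-Lipschitz on $\mathbb R^m$. The joint density of $(a_0,\dots,a_{n-1})$ is $\prod_{k<n}q_k^t(p_k,a_k)$ on admissible paths and zero elsewhere. By Proposition 2.5 and the bounds in Step 1, it is supported in a fixed compact set of positive steps and is uniformly Lipschitz in $t$. So $\mathbb E\,\varphi(p_n)$ is Lipschitz in $t$, and at the times fixed in Step 1 we may differentiate under the integral:

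$$\frac d{dt}\mathbb E\,\varphi(p_n)=\sum_{k<n}\mathbb E\int_{\{b_k>0\}}\dot q_k(p_k,a)\;\mathbb E[\varphi(p_n)\mid p_{k+1}=p_k-a]\;d\lambda_k(a).$$

Since $\int\dot q_k\,d\lambda_k=0$, only the oscillation of the conditional expectation matters, and (12) bounds it. Using (13), then (6), then (11), we obtain

$$\Big|\frac d{dt}\mathbb E\,\varphi(p_n)\Big|
\le C\sum_{k<n}\frac{\mathbb E\big[2^k\|a_{k-1}\|\,\sigma_k\big]}{\kappa_k}
\le C\sum_{k<n}\frac{(\mathbb E\,\sigma_k^2)^{1/2}}{\kappa_k}
\le C\delta\Big(\sum_{k<n}\kappa_k^{-2}\Big)^{1/2}.$$

Integrate over $t$. By Proposition 2.5 and (6), $\mathbb E\|p_n-p_\infty\|\le C2^{-n}$ for both $Y$ and $Y'$. This proves (9). □

**Corollary 3.3.** *A continuous $M$-proper lottery exists if and only if $\varrho(M)<1$. In that case there is a constant $C=C(m,M)$ with the following properties.*

1. *There is a continuous $M$-proper lottery $\mu$ such that, for all $0<\delta\le1/16$,*
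$$\omega_\mu(\delta)\le C\,\delta\log(1/\delta)\log\log(1/\delta).$$
2. *For each prescribed $0<\delta\le1/16$, there is a continuous $M$-proper lottery $\mu$, depending on $\delta$, with $\omega_\mu(\delta)\le C\,\delta\log(1/\delta)$.*

*Proof.* Necessity is Proposition 2.2. If $\varrho(M)<1$, take $L$ from Proposition 2.1 and let $\mu(Y)$ be the image of $\mu^\kappa(LY)$ under $L^{-1}$. This lottery is $M$-proper, and it satisfies (9) with $C$ multiplied by $\|L^{-1}\|$.

Put $n:=\lceil\log_2(1/\delta)\rceil$. For Part 1, take

$$\kappa_k:=\frac{\kappa_0}{\sqrt{k+1}\,\log(k+e)}.$$

The square root in (9) is then $O(n\log n)$. For Part 2, take $\kappa_k:=\kappa_0\max\{2^{-k},n^{-1/2}\}$ for $k\le n$, and $\kappa_k:=2^{n-k}\kappa_n$ for $k>n$. The square root is then $O(n)$. Both sequences satisfy (1) when $\kappa_0$ is small. □

We now show that the logarithm is needed. The proof uses a population made of clusters within clusters. At every scale, the nondominated clusters slide along the rim of their parent, which forces a lottery to transfer mass between them. The sliding is arranged so that each scale approximately reflects the velocity inherited from the previous one. The transfers then add up over the scales, while the speeds stay bounded.

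**Theorem 3.4.** *There are absolute constants $c,\delta_0>0$ such that, for every $m\ge2$, every weakly Pareto lottery $\mu$ satisfies*

$$\omega_\mu(\delta)\ge c\,\delta\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\qquad(0<\delta\le\delta_0).$$

*This remains true if only finite outcome sets are admitted.*

*Proof.* The isometry $(y_1,y_2)\mapsto(y_1,y_2,\dots,y_2)$ preserves weak Pareto optimality, so we may assume $m=2$. Let $|\cdot|$ be the Euclidean norm and $\mathbb B$ the closed unit disc. Let $\alpha\in(0,1/8)$ be an absolute constant, to be chosen in Step 5. The constants denoted by $C$ do not depend on $\alpha$. For large $n$, put

$$\eta:=n^{-2},\qquad J:=n^6,\qquad r:=J^{-1-1/\alpha},$$

and let $0<h\le r^{n+2}$.

*Step 1: a random population.* Nodes are words of length at most $n$ over $\{1,\dots,J\}$, and leaves are words of length $n$. We write $\nu|k$ for the prefix of $\nu$ of length $k$. Attach independent uniform points $z_\nu\in\mathbb B$ to the nonempty words, and call the whole family $\mathbf z$. For $\nu$ of length $k$, define

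$$c_\nu:=(\tfrac12,\tfrac12)+\sum_{j=1}^kr^jz_{\nu|j},\qquad Y(\mathbf z):=\{c_\ell\mid\ell\text{ a leaf}\}.$$

Then $Y(\mathbf z)\in\mathcal Y$ and $|c_\ell-c_{\ell|k}|\le2r^{k+1}$. The points $c_\ell$ are almost surely distinct. Let $\mu_\ell(\mathbf z)$ be the mass that $\mu(Y(\mathbf z))$ gives to $c_\ell$.

For a node $\nu$ of length $k-1<n$, let $s_\nu$ be the smallest of the following numbers:

- the number $10$;
- $r^{-1}|z_{\nu'}-z_{\nu''}|$, for distinct children $\nu',\nu''$ of $\nu$;
- $r^{-k}|c_\nu-c_{\nu'}|$, for nodes $\nu'\ne\nu$ of length $k-1$.

We call level $k$ *crowded* for the leaf $\ell$ if $s_{\ell|k-1}<10$.

*Step 2: two typical properties.* With probability tending to $1$ as $n\to\infty$, the following hold.

(P1) If $c_\ell\in\mathcal S_w(Y(\mathbf z))$, then $|z_{\ell|k}|\ge1-3\eta$ for all $1\le k\le n$.

(P2) Every leaf has at most $4\alpha n$ crowded levels.

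For (P1), cover $\mathbb B$ by $O(\eta^{-2})$ discs of radius $\eta/2$ with centres in $\mathbb B$. The probability that the children of some node miss one of these discs is at most $CJ^n\eta^{-2}\exp(-\eta^2J/C)$, which tends to zero. Suppose that none is missed and that $|z_{\ell|k}|<1-3\eta$. Then $z_{\ell|k}-2\eta\mathbf 1\in\mathbb B$, so some sibling $\nu$ of $\ell|k$ has $z_\nu\le z_{\ell|k}-\eta\mathbf 1$. Since $4r<\eta$, every leaf below $\nu$ strictly dominates $c_\ell$.

For (P2), fix a leaf $\ell$. For $1\le i<j\le n$, let $E_{ij}$ be the event that $|c_\nu-c_{\ell|j}|<10r^{j+1}$ for some node $\nu$ of length $j$ that first differs from $\ell$ at position $i$. Let $E_{jj}$ be the event that $|z_{\nu'}-z_{\nu''}|<10r$ for two distinct children of $\ell|j-1$.

The event $E_{ij}$ depends only on the variables at levels $i,\dots,j$. Condition on all variables but one at level $i$, and sum over the possible nodes. This gives

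$$\mathbb P(E_{ij})\le(100J^2r^2)^{j-i+1}\qquad(i\le j).$$

If level $k$ is crowded, then $E_{kk}$ or some $E_{i,k-1}$ occurs. So if more than $4\alpha n$ levels are crowded, the intervals $[i,j]$ whose events occur cover at least $2\alpha n$ integers. A minimal subcover splits into two families of disjoint intervals, and one of them covers at least $\alpha n$ integers.

Events belonging to disjoint intervals are independent, and there are at most $3^n$ families of disjoint intervals. Summing over the leaves, we find that (P2) fails with probability at most

$$J^n\,3^n\,(100J^2r^2)^{\alpha n}\le(300/J)^n.$$

*Step 3: a measure-preserving motion.* For $z\in\mathbb B$, define the matrices

$$U(z):=2zz^\top+(1-3|z|^2)\,\mathrm{Id},\qquad R(z):=\mathrm{Id}+U(z).$$

For fixed $u$, the field $z\mapsto U(z)u$ has divergence $6\langle z,u\rangle-6\langle z,u\rangle=0$. It is tangent to the unit circle, because $\langle z,U(z)u\rangle=(1-|z|^2)\langle z,u\rangle$. It is a planar analogue of the flow inside Hill's vortex [14]. The symmetric matrix $R(z)$ has eigenvalues $2-|z|^2$ and $2-3|z|^2$. So its norm is $2-|z|^2$, and it is a reflection when $|z|=1$.

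Choose a smooth $\psi:\mathbb B\to[0,1]$ with $\psi=1$ for $|z|\ge1-3\eta$, $\psi=0$ for $|z|\le1-4\eta$, and $|\nabla\psi|\le C/\eta$. Fix $v\in\{e^1,e^2\}$ and put $u_\emptyset:=v$. For $\nu$ of length $k\ge1$, define $u_\nu$ and the motion of $z_\nu$ by

$$u_\nu:=\psi(z_\nu)R(z_\nu)\,u_{\nu|k-1},\qquad \dot z_\nu=r^{-k}\,U(z_\nu)\,u_{\nu|k-1}. \tag{14}$$

The vector $u_{\nu|k-1}$ does not depend on $z_\nu$. Hence (14) is a smooth divergence-free system on a product of discs, tangent to its boundary. By Liouville's theorem, its flow preserves the law of $\mathbf z$. Let $\mathbf z^v$ be the state at time $h$.

Along one branch, we abbreviate the quantities at level $j$ by $z_j,u_j,\psi_j,R_j$. Since $(1+8\eta)^n\le2$, we have $|u_k|\le2\prod_{j\le k}\psi_j$. For a node $\nu$ of length $k$,

$$\dot c_\nu=\sum_{j=1}^k(R_ju_{j-1}-u_{j-1})=u_k-v+\sum_{j=1}^k(1-\psi_j)R_ju_{j-1}.$$

Now $\sum_j(1-\psi_j)\prod_{i<j}\psi_i\le1$. Together with (14) and the product rule, this gives

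$$|\dot c_\nu|\le7,\qquad|\dot z_k|\le4r^{-k},\qquad|\dot u_k|\le C\eta^{-1}r^{-k}. \tag{15}$$

In particular, $d_H(Y(\mathbf z),Y(\mathbf z^v))\le7h$.

*Step 4: a test function.* Put $\chi_\nu:=\min\{1,(s_\nu-8)_+\}$ and

$$F^v_\ell(\mathbf z):=-\sum_{k=1}^nr^k\,\chi_{\ell|k-1}\,\langle u_{\ell|k-1},z_{\ell|k}\rangle. \tag{16}$$

We claim that, for every $\mathbf z$ and all leaves $\ell,\ell'$,

$$|F^v_\ell-F^v_{\ell'}|\le6\,|c_\ell-c_{\ell'}|. \tag{17}$$

Let the leaves first differ at position $k$. The terms of index less than $k$ agree.

If $\chi_{\ell|k-1}>0$, then $|z_{\ell|k}-z_{\ell'|k}|\ge8r$, and so $|c_\ell-c_{\ell'}|\ge\frac12r^k|z_{\ell|k}-z_{\ell'|k}|$. Thus the terms of index $k$ differ by at most $4|c_\ell-c_{\ell'}|$.

A term of index $j>k$ has absolute value at most $2r^j$. If it is nonzero for either leaf, then $|c_{\ell|j-1}-c_{\ell'|j-1}|\ge8r^j$, and so $|c_\ell-c_{\ell'}|\ge4r^j$. Summing a geometric series, these terms contribute at most $2|c_\ell-c_{\ell'}|$. This proves (17).

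By (17), the values $F^v_\ell(\mathbf z^v)$ at the points $c_\ell(\mathbf z^v)$ extend to a 6-Lipschitz function on the plane. The families $\mathbf z$ and $\mathbf z^v$ have the same law, and each point moves by at most $7h$. Therefore

$$\mathbb E\sum_\ell\mu_\ell(\mathbf z)\big[F^v_\ell(\mathbf z^v)-F^v_\ell(\mathbf z)\big]
=\mathbb E\sum_\ell\big[\mu_\ell(\mathbf z)-\mu_\ell(\mathbf z^v)\big]F^v_\ell(\mathbf z^v)
\le C\big(h+\omega_\mu(7h)\big). \tag{18}$$

*Step 5: growth of the test function.* Two siblings at level $k$ follow the same vector field, whose Lipschitz constant is at most $Cr^{-k}$. So $r^{-1}|z_{\nu'}-z_{\nu''}|$ changes at rate at most $Cr^{-k}$ while it is at most $10$. With (15), this shows that $s_{\ell|k-1}$ is $Cr^{-k}$-Lipschitz in time. As $r\le\eta$, each term of (16) changes by at most $C_1h$ during $[0,h]$, for an absolute constant $C_1$.

Assume (P1) and (P2), and let $\mu_\ell(\mathbf z)>0$. Let $k$ be a level that is not crowded for $\ell$. Then $\chi_{\ell|k-1}=1$ throughout $[0,h]$. By (15), the vectors $z_k$ and $u_{k-1}$ change by $o(1)$ during this time, and $r^k|\dot u_{k-1}|=o(1)$. Here and below, $o(1)$ is uniform as $n\to\infty$. So the $k$-th term of (16) increases by

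$$h\big(-\langle u_{k-1},U(z_k)u_{k-1}\rangle+o(1)\big), \tag{19}$$

where the inner product is evaluated at time zero.

By (P1), at time zero we have $u_{k-1}=Pv$, where $P:=R_{k-1}\cdots R_1$ does not depend on $v$. Each factor has singular values $1+O(\eta)$, and $n\eta\to0$. Hence $PP^\top=\mathrm{Id}+o(1)$. The sum of (19) over $v\in\{e^1,e^2\}$ is therefore

$$h\big(-\operatorname{tr}(U(z_k)PP^\top)+o(1)\big)=h\big(4|z_k|^2-2+o(1)\big)=h(2+o(1)).$$

Choose $\alpha$ so small that $2(1-4\alpha)-8C_1\alpha>1$. By (P2), for large $n$,

$$\sum_v\big[F_\ell^v(\mathbf z^v)-F_\ell^v(\mathbf z)\big]\ge hn .$$

If (P1) or (P2) fails, which has probability $o(1)$, the left side is still at least $-2C_1hn$. Summing (18) over $v$ now gives $hn/2\le C(h+\omega_\mu(7h))$. Thus $\omega_\mu(7h)\ge c'hn$ for large $n$.

Finally, given a small $\delta$, put $h:=\delta/7$ and take the largest $n$ with $h\le r^{n+2}$. Since $\log(1/r)$ is a constant multiple of $\log n$, this $n$ has order $\log(1/\delta)/\log\log(1/\delta)$. Only finite outcome sets were used. □

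**Remark 1.** The populations in this proof have at most $n^{6n}$ points. So, for large $N$, the Lipschitz constant of any weakly Pareto lottery on sets of at most $N$ points is at least $c\log N/\log\log N$.

Table 1 collects the answers to Q1 and Q2.

**Table 1.** Stability of choice rules on compact subsets of $[0,1]^m$, for fixed $m\ge2$ and fixed $M$.

| Type of rule | Q1: Can it be continuous? | Q2: Best modulus as $\delta\to0$ |
|---|---|---|
| Deterministic, weakly Pareto | No | Does not tend to zero |
| Weakly Pareto lottery | Yes | $\delta(\log(1/\delta))^{1+o(1)}$ |
| $M$-proper lottery, $\varrho(M)<1$ | Yes | $\delta(\log(1/\delta))^{1+o(1)}$ |
| $M$-proper lottery, $\varrho(M)=1$ | No | Does not tend to zero |
| $M$-proper lottery, $\varrho(M)>1$ | No such lottery exists | Not applicable |

## 4. Concluding remarks

The results have three consequences for a decision maker who fixes the trade-off bounds in advance.

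(1) The common bound $m-1$, which suffices for existence in [2], is exactly the threshold for stable choice. Every larger bound admits a continuous lottery, while $m-1$ itself does not.

(2) Above the threshold, a population whose outcomes lie within Hausdorff distance $\delta$ of $f(X)$ determines the lottery of the true problem up to an error $\delta(\log(1/\delta))^{1+o(1)}$. Every draw is an exact $M$-proper member of the population. No convexity, smoothness or growth condition is needed.

(3) The logarithmic loss is already forced by weak Pareto optimality with two criteria. By Proposition 2.1, imposing trade-off bounds with $\varrho(M)<1$ costs only a constant factor in the modulus.

Several points remain open. For a prescribed $\delta$, our bounds differ by one factor of $\log\log(1/\delta)$, and for a single lottery serving all $\delta$ they differ by two. The construction uses nested integrals, and we make no claim that it can be sampled efficiently. Finally, exact solutions are also $(M,\epsilon)$-proper in the sense of [2], so the upper bounds apply to approximate solutions. The proof of the lower bound uses exact optimality, and we do not know the best modulus when a fixed tolerance $\epsilon>0$ is allowed.
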